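\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\title{\LARGE\bf Complete MITL Planning for Cooperative Manipulation on Grids,\\ up to an Arbitrarily Small Actuator Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how much of a robot team's capability must be lost when its motion is abstracted as a timed automaton. We consider an object that starts at rest, obeys a speed limit, and has a known convex set of available accelerations, which may depend on the state and contains zero. Its bounded workspace is cut by hyperplanes that cross normally, as in a rectangular grid. For every $\eps>0$ we construct a one-clock timed automaton that accepts every finitely varying trace of the object, and whose every trace can be executed, with exact timing, once the limits are raised by $\eps$. Planning for Metric Interval Temporal Logic (MITL) over unbounded time is therefore complete up to this margin, with no relaxation of regions or deadlines. If normal crossing fails at one interior point, such automata need not exist even for a point mass. Finally, adding the two diagonals to a square grid of side $2n$ changes the problem sharply: the best factor within which any algorithm can test the acceleration that a task requires is then $\Theta(n)$.
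\end{abstract}

\section{Introduction}

Teams of robots can carry objects that are too heavy for one of them, and decentralized controllers now achieve trajectory tracking with little knowledge of the dynamics \cite{VMD,CSS}. To execute tasks with deadlines, Verginis and Dimarogonas \cite{VD,VDj} divide the workspace into a grid, move the object between adjacent cells in prescribed times, and search the resulting weighted transition system for a run that satisfies an MITL formula. Related timed abstractions appear in \cite{ZMB,ND,LD,BMPS}.

These methods are sound, but a failed search does not show that the task is infeasible. Moreover, \cite{VD} observes that the transition times depend on the strength of the agents and leaves their choice to the designer. The loss can be large. A reference that stops in every cell needs acceleration of order $n^2/T^2$ to cross $n$ cells in time $T$, whereas order $n/T^2$ suffices. One would like an abstraction that finds a plan whenever the actuators allow one.

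The closest result is the robust completeness of Liu \cite{Liu17,Liu19}, from which we borrow the idea of placing a finite model between a system and a small perturbation of it. In continuous time, that result concerns untimed logic and sampled-data control, perturbs all state equations, and shrinks the labeled regions. Timed automata have also been used to over-approximate flows \cite{MB}, to abstract autonomous flows on specially adapted partitions \cite{SW}, and to represent initialized rectangular automata exactly \cite{HKPV}. Perturbations restore decidability in some hybrid models \cite{Fr} but not in others \cite{HR}. To our knowledge, no earlier abstraction is complete in the sense below for dense-time specifications of second-order systems with bounded inputs.

In this paper we relax only the acceleration and speed limits. We assume that the available accelerations form a known convex set containing zero, and prove three results.
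\begin{enumerate}
\item If the walls of the partition cross normally, one timed automaton, independent of the task, captures the timed behavior up to any prescribed margin (Theorem~\ref{th:abs}). This gives complete MITL planning up to that margin (Theorem~\ref{th:plan}).
\item Normal crossing is necessary for this at every interior point of the workspace (Theorem~\ref{th:nec}).
\item For a point mass on a grid of side $2n$ with its two diagonals, feasibility can be decided up to a factor $O(n)$ in acceleration, and no algorithm achieves the factor $n/1200$ (Theorem~\ref{th:gap}).
\end{enumerate}
The main difficulty is that a motion may graze several walls at once, at arbitrarily small time scales, while MITL detects every crossing. Our construction is effective, but it uses compactness, and we give no bound on the size of the automaton.

Section~\ref{sec:pre} collects background and Section~\ref{sec:prob} states the problem. Section~\ref{sec:main} proves the first two results and Section~\ref{sec:diag} the third. Section~\ref{sec:con} lists open questions.

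\section{Notation and Preliminaries}\label{sec:pre}

\subsection{Notation}
The Euclidean norm is $|\cdot|$, and $\sgn 0=0$. A \emph{curve} is a $C^1$ map from an interval, or an open subset of $\R$, to $\R^d$ whose derivative is locally Lipschitz. Conditions on second derivatives hold almost everywhere. We write $\|y\|_I=\sup_I(|y|+|\dot y|)$. A \emph{rational interval} is a compact interval with distinct rational endpoints. A \emph{rational spline} is a piecewise polynomial with finitely many pieces, rational breakpoints and rational coefficients.

\subsection{Metric Interval Temporal Logic (MITL)}
A \emph{signal} over a finite set $\Pi$ is a map $s:\R_{\ge0}\to\Pi$ with finitely many discontinuities in each bounded interval. Atomic propositions are subsets of $\Pi$. MITL formulas are built from them with $\neg$, $\wedge$ and $\mathcal U_I$, where $I\subset\R_{\ge0}$ is a nonsingular interval with rational or infinite endpoints. We use the continuous semantics \cite{AFH}: $\phi_1\mathcal U_I\phi_2$ holds at $t$ if $\phi_2$ holds at some $t'\in t+I$ and $\phi_1$ holds on $(t,t')$. As usual, $\lozenge_I\phi=\mathrm{true}\,\mathcal U_I\phi$ and $\square_I\phi=\neg\lozenge_I\neg\phi$. A signal satisfies $\phi$ if $\phi$ holds at $0$.

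\subsection{Timed Automata}
We use timed B\"uchi automata \cite{AD} with rational constants that read signals as in \cite{FMNP}. Locations read open time intervals, and transitions read the instants between them. The set of signals accepted by $\T$ is $\Lg(\T)$. The translation of MITL into automata and the region construction give the following.

\begin{thm}[\cite{AD,AFH,FMNP}]\label{th:known}
Given $\T$ and an MITL formula $\phi$, it is decidable whether some signal in $\Lg(\T)$ satisfies $\phi$. If so, one such signal, with rational switching times, can be generated step by step.
\end{thm}

\section{Problem Formulation}\label{sec:prob}

\subsection{System Model}
As derived in \cite{VD}, an object rigidly grasped by $N$ agents obeys an equation of the form
\begin{equation}\label{eq:dyn}
M(x)\ddot x+f(t,x,\dot x)=\sum_{i=1}^N J_i(x)^Tu_i .
\end{equation}
Here $x\in\R^d$ is the pose in a fixed chart, $M$ is positive definite, and the Jacobians $J_i$ are invertible. We take $M$ and $J_i$ to be $C^1$. The term $f$ collects Coriolis forces, gravity and disturbances. It is locally bounded, measurable in $t$, and locally Lipschitz in $(x,\dot x)$ uniformly in $t$. We impose actuator limits $u_i\in U_i$, with $U_i$ compact and convex.

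The pose must remain in a compact convex polytope $\W$, and there is a speed limit $\bar v$. The planner knows the team only through a set $A(x,v)$ of available accelerations.

\begin{assum}\label{as:A}
The set $A(x,v)$ is nonempty, compact, convex and Hausdorff continuous on $\W\times\R^d$. It contains $0$ whenever $|v|\le\bar v$.
\end{assum}

The last condition says that the team can carry the object at constant velocity. If the model is known and $f$ does not depend on $t$, we take
\begin{equation}\label{eq:A}
A(x,v)=M(x)^{-1}\Big(\sum_iJ_i(x)^TU_i-f(x,v)\Big).
\end{equation}
For an uncertain model, $A$ is a guaranteed inner bound, and completeness is relative to that bound. We fix $L$ such that $|a|\le L$ for all $a\in A(x,v)$ with $|v|\le\bar v$.

\begin{defn}
A curve is \emph{$\eps$-admissible} if
\[
x\in\W,\qquad|\dot x|\le\bar v+\eps,\qquad\dist(\ddot x,A(x,\dot x))\le\eps,
\]
and \emph{admissible} if this holds with $\eps=0$. A \emph{motion} is a curve $x:\R_{\ge0}\to\W$ that starts at rest at a given point $x_0$.
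\end{defn}

With \eqref{eq:A}, the admissible motions are exactly those that some input can produce within the limits. The \emph{point mass} is the case $A=\{a:|a|\le U\}$. It needs a distance $v^2/(2U)$ to brake from speed $v$, so its motions satisfy
\begin{equation}\label{eq:speed}
|\dot x|^2\le2U\operatorname{diam}\W .
\end{equation}
For the point mass we take $\bar v$ above this bound, so that the speed limit is inactive.

\subsection{Workspace Partition}
Let $h_1,\dots,h_m$ be affine functions with rational coefficients whose zero sets, the \emph{walls}, are distinct hyperplanes. The polytope $\W$ is defined by some of the inequalities $h_j\ge0$, and $x_0$ lies on no wall. A \emph{cell} is a nonempty set of all points of $\W$ with a given sign vector $(\sgn h_j)_j$. We identify a cell with that vector, and $\Pi$ is the set of cells. We write $\pi\preceq\pi'$ if $\pi_j\in\{0,\pi'_j\}$ for all $j$, that is, if $\pi$ lies in the closure of $\pi'$.

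\begin{defn}
The walls \emph{cross normally} at a point if the walls through it have linearly independent normals.
\end{defn}

Walls in general position cross normally everywhere. So do axis-parallel walls, and the half-open boxes of \cite{VD} are unions of their cells.

\subsection{Specification}
The \emph{trace} of a curve assigns to each time the cell that contains the curve. A motion satisfies $\phi$ if its trace is a signal that satisfies $\phi$. Let $\Lg_\eps$ be the set of signals that are traces of $\eps$-admissible motions.

\begin{problem}\label{pr}
Given $\eps>0$, find a timed automaton $\T$ with
\begin{equation}\label{eq:sand}
\Lg_0\subseteq\Lg(\T)\subseteq\Lg_\eps ,
\end{equation}
and use it to execute every MITL task that some admissible motion satisfies.
\end{problem}

We call the data \emph{effective} if $x_0$, $\bar v$ and $\eps$ are rational and the support function of $A$ is computable in the sense of \cite{Wei}.

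\section{Main Results}\label{sec:main}

\subsection{Control Design}
We first recall how a feasible reference $x_d$ can be executed. Let $e=x-x_d$ and $\sigma=\dot e+e$. Agent $i$ applies
\begin{equation}\label{eq:law}
u_i\in\arg\min_{u\in U_i}\ \sigma^TJ_i(x)^Tu .
\end{equation}
This is the extremal aiming rule of \cite{KS}. Like the protocol of \cite{VD}, it uses no dynamic model, force measurement or communication. It is discontinuous, and we read the closed loop as a differential inclusion.

\begin{prop}\label{pr:track}
Suppose that a motion $x_d$ solves \eqref{eq:dyn} for some inputs $u_i^d(t)\in U_i$, which the agents need not know. Then $x_d$ is the only solution of \eqref{eq:dyn}, \eqref{eq:law} that starts at rest at $x_0$.
\end{prop}

\begin{proof}
At $\sigma=0$ every input is a minimizer, so $x_d$ is a solution. Along any solution, on a compact time interval,
\[
M(x)\dot\sigma=\sum_iJ_i(x)^T(u_i-u_i^d)+O(|e|+|\sigma|).
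\]
By \eqref{eq:law}, each term of the sum has a nonpositive inner product with $\sigma$. Hence $V=\sigma^TM(x)\sigma+|e|^2$ satisfies $\dot V\le CV$ for some $C$. Since $V(0)=0$, it vanishes identically.
\end{proof}

\subsection{Timed Abstraction}
In this subsection Assumption~\ref{as:A} holds and the walls cross normally at every point of $\W$.

\textbf{Step I: Gluing.} A \emph{path} is a signal $s$ such that, for each $t$, we have $s(t)\preceq s(t')$ for all $t'$ near $t$. A signal that is the trace of a curve is a path. A curve $y$ \emph{weakly traces} $s$ if $y(t)$ lies in the closure of $s(t)$ at all times. Let $I_k=[k-1,k+1]\cap\R_{\ge0}$.

\begin{lem}\label{le:glue}
Let $s$ be a path and $\delta>0$. For $k\ge0$, let $y_k$ weakly trace $s$ on $I_k$, with $\|y_{k+1}-y_k\|_{[k,k+1]}\le\delta$, and suppose that $y_0$ meets no wall. Then some curve $y$ has trace $s$ and the initial position and velocity of $y_0$, and satisfies, on each $[k,k+1]$,
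\[
\|y-y_k\|\le C_0\delta,\qquad\dist\big(\ddot y,\operatorname{conv}\{\ddot y_k,\ddot y_{k+1}\}\big)\le C_0\delta .
\]
The constant $C_0$ is absolute.
\end{lem}

\begin{proof}
Choose $0=t_0<t_1<\cdots\to\infty$ such that $s$ is constant on each $(t_i,t_{i+1})$. Pick a point $z_i'$ in that cell and a point $z_i\in s(t_i)$. During $[t_i,t_{i+1}]$, move along the segments from $z_i$ to $z_i'$ to $z_{i+1}$, with zero velocity at these points and no waiting. Cells are convex and relatively open, and $s$ is a path, so the resulting curve $z$ has trace $s$.

The curve $y_0$ already has trace $s$. For $k\ge1$, replace $y_k$ by $(1-\lambda_k)y_k+\lambda_kz$. This has trace $s$ for every $\lambda_k\in(0,1]$, and for small $\lambda_k$ the curve and its first two derivatives change by at most $\delta$.

Fix a smooth $\psi:\R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. On $[k,k+1]$ put $y=y_k+\psi(t-k)(y_{k+1}-y_k)$. Convexity of the cells preserves the trace, and two differentiations give the bounds.
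\end{proof}

\textbf{Step II: Flattening.} A curve that lies on a wall is weakly compatible with every sequence of crossings of that wall. We therefore replace grazing by motion along the wall. The cutoff below is of the logarithmic type familiar from Sobolev approximation (cf.\ \cite{Hed}). Here it must also respect a pointwise constraint that couples the coordinates.

Let $\mathcal X$ be the set of admissible curves on $[-2,2]$, and fix $x\in\mathcal X$. Put $A(t)=A(x(t),\dot x(t))$ and
\[
D_j=\{t:\ h_j(x(t))=0,\ \nabla h_j^T\dot x(t)=0\}.
\]
A \emph{$\delta$-flattening} on an open set $O\subset(-2,2)$ is a curve $y$ on $O$ such that
\begin{itemize}
\item[(F1)] $\|y-x\|_O\le\delta$ and $\dist(\ddot y(t),A(t))\le\delta$;
\item[(F2)] $\sgn h_j(y(t))\in\{0,\sgn h_j(x(t))\}$ for all $j$ and $t$;
\item[(F3)] $h_j\circ y$ vanishes near every point of $D_j\cap O$.
\end{itemize}

\begin{lem}\label{le:flat}
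Every compact $K\subset(-2,2)$ has a neighborhood on which $\delta$-flattenings exist for all $\delta>0$.
\end{lem}

\begin{proof}
Call $t$ \emph{good} if the claim holds for $K=\{t\}$. The claim then holds for every compact set $K$ of good points. To see this, cover $K$ by finitely many of the corresponding neighborhoods. Fix smooth $\theta_\alpha\ge0$, compactly supported in them, with sum $1$ near $K$. Given local $\delta'$-flattenings $y_\alpha$, the curve $y=\sum\theta_\alpha y_\alpha$ satisfies (F2) and (F3) near $K$, and
\[
\ddot y=\sum\theta_\alpha\ddot y_\alpha+\sum\big(2\dot\theta_\alpha(\dot y_\alpha-\dot x)+\ddot\theta_\alpha(y_\alpha-x)\big).
\]
Since $A(t)$ is convex, (F1) follows for small $\delta'$.

Let $J(t)=\{j:t\in D_j\}$. We show that every $t_0$ is good, by induction on the size of $J=J(t_0)$. If $J$ is empty, take $y=x$. Otherwise, use normal crossing to choose affine coordinates, centered at $x(t_0)$, in which $h_j(x)=x_j$ for all walls through that point. This changes norms only by constant factors.

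Choose a compact interval $I\subset(-2,2)$ around $t_0$ on which $x$ meets no other wall, and on which $\dot x_k\ne0$ for the walls $k\notin J$ through $x(t_0)$. Then $J(t)\subseteq J$ on $I$. The set $Z=\{t\in I:J(t)=J\}$ is compact, and all points of $I\setminus Z$ are good by induction.

Let $\rho(t)=\dist(t,Z)$. Define $\Delta(t)=(t-a)(b-t)/(b-a)$ on each bounded component $(a,b)$ of $\R\setminus Z$, and $\Delta=\rho$ on the unbounded ones. Then $\rho/2\le\Delta\le\rho$, $|\dot\Delta|\le1$ and $|\ddot\Delta|\le1/\rho$. For $0<\eta<1$ put
\[
\chi=\psi(2+\eta\ln\Delta)\ \text{ off }Z,\qquad\chi=0\ \text{ on }Z .
\]
The function $\chi$ is smooth and vanishes near $Z$. It tends to $1$ pointwise off $Z$ as $\eta\to0$, and
\begin{equation}\label{eq:chi}
|\dot\chi|\le C\eta/\rho,\qquad|\ddot\chi|\le C\eta/\rho^2 .
\end{equation}
The compact set $I\cap\operatorname{supp}\chi$ consists of good points, so there is a $\delta'$-flattening $w$ near it. Define $y$ on $I$ by
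\[
y_j=\chi w_j\quad(j\in J),\qquad\ddot y_k=\chi\ddot w_k+\mathbf 1_Z\ddot x_k\quad(k\notin J),
\]
where $y_k$ has the value and derivative of $x_k$ at $t_0$.

For $j\in J$ we have $\dot x_j=O(\rho)$ and $x_j=O(\rho^2)$, so \eqref{eq:chi} gives $2\dot\chi\dot x_j+\ddot\chi x_j=O(\eta)$. Also $\ddot x_j=0$ almost everywhere on $Z$, because $\dot x_j$ vanishes there. Hence, as vectors,
\begin{equation}\label{eq:acc}
\ddot y=\chi\ddot w+\mathbf 1_Z\ddot x+r,\qquad|r|\le C\eta+C_\eta\delta' ,
\end{equation}
with $C$ independent of $\eta$. On $Z$, the sum of the first two terms is $\ddot x\in A(t)$. Off $Z$, it is within $O(\delta')$ of $A(t)$, because $A(t)$ is convex and contains $0$.

The curves $y$ and $x$ have the same value and derivative at $t_0$, and
\[
\dot y-\dot x=\int_{t_0}^t\!\chi(\ddot w-\ddot x)-\int_{t_0}^t\!(1-\chi-\mathbf 1_Z)\ddot x+\int_{t_0}^t\!r .
\]
The first integral is at most $C_\eta\delta'$, by integration by parts. The second tends to zero with $\eta$, uniformly in $t$, by dominated convergence. Choosing first $\eta$ and then $\delta'$ gives (F1) for any $\delta$.

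For $j\in J$, (F2) and (F3) follow from $y_j=\chi w_j$. For the other walls through $x(t_0)$ and small $\delta$, the functions $y_k$ and $x_k$ are strictly monotone in the same direction and vanish at $t_0$. The remaining walls are not met. Thus $t_0$ is good.
\end{proof}

\textbf{Step III: Templates.} A \emph{pattern} is a finite set of clauses. Each clause names a wall $j$ and a rational interval $H\subset[-2,2]$, and is of one of two kinds.
\begin{itemize}
\item A \emph{sign clause} prescribes a constant nonzero value of $s_j$ on $H$.
\item A \emph{crossing clause} $c$, with interval $H_c$ and direction $\kappa_c=\pm1$, prescribes $s_j(t)=\kappa_c\sgn(t-\tau_c)$ on $H_c$, for some $\tau_c\in H_c$.
\end{itemize}
Elsewhere $s_j$ is unconstrained. Write $\tau=(\tau_c)\in\prod_cH_c$.

\begin{defn}
A \emph{$\delta$-template} consists of a pattern, a \emph{center} curve $\hat y$, and curves $y_\tau$ on $[-1,1]$. They are rational splines in $t$ and in $(t,\tau)$, respectively, and for all $\tau$, $t$ and $j$:
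\begin{itemize}
\item[(T1)] $y_\tau(t)\in\W$, and $h_j(y_\tau(t))$ is either zero or has a sign that some clause prescribes to $s_j(t)$;
\item[(T2)] $\|y_\tau-\hat y\|_{[-1,1]}<\delta$, $|\dot y_\tau|<\bar v+\delta$, and both one-sided values of $\ddot y_\tau$ are at distance less than $\delta$ from $A(y_\tau,\dot y_\tau)$.
\end{itemize}
\end{defn}

By (T1), every signal that obeys the pattern is weakly traced on $[-1,1]$ by some $y_\tau$.

A template \emph{covers} a curve $x$ on $[-2,2]$ if $\|x-\hat y\|_{[-1,1]}<\delta$, the trace of $x$ obeys the sign clauses, and on each $H_c$ the function $\kappa_ch_j\circ x$ has positive derivative and passes from a negative to a positive value. This condition is open in the $C^1$ topology. It implies that the trace of $x$ obeys the pattern.

\begin{lem}\label{le:temp}
For every $\delta>0$, each $x\in\mathcal X$ is covered by a $\delta$-template.
\end{lem}

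\begin{proof}
Let $y$ be a $\delta'$-flattening on a neighborhood $O$ of $[-1,1]$. By (F2), $y$ takes values in $\W$. All intervals below lie in $O$.

By (F3), there is a finite union $F_j$ of rational intervals whose interior contains $D_j\cap[-1,1]$ and near which $h_j\circ y=0$. Zeros of $h_j\circ x$ outside $D_j$ are isolated, so we can arrange that none of them is an endpoint of $F_j$. Then $h_j\circ x$ has finitely many zeros in $[-1,1]\setminus\operatorname{int}F_j$. They are simple and lie outside $F_j$. Index these crossings, over all walls, by $c$. Crossing $c$ has a wall $j=j(c)$, a time $t_c$ and a direction $\kappa_c$. By (F2),
\[
h_j(y(t_c))=0,\qquad\kappa_c\nabla h_j^T\dot y(t_c)\ge0 .
\]

We make the following choices in order.

\emph{(a)} By normal crossing, choose a rational vector $e_c$ with $\nabla h_j^Te_c=1$ that is parallel to all other walls through $y(t_c)$.

\emph{(b)} Choose a rational interval $G_c$ around $t_c$, disjoint from $F_j$, on which $\kappa_c\nabla h_j^T\dot x>0$ and $y$ meets only walls through $y(t_c)$. Simultaneous crossings get the same interval, and the others get disjoint intervals. Let $\beta_c$ be a $C^1$ rational spline with values in $[0,1]$, supported in $G_c$ and equal to $1$ near $t_c$.

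\emph{(c)} Fix a small rational $\lambda>0$. Choose a compact interval $G_c'$ around $t_c$ on which $\beta_c=1$, and then a rational interval $H_c\subset\operatorname{int}G_c'$ around $t_c$, such that
\begin{equation}\label{eq:strict}
\begin{aligned}
\kappa_c\nabla h_j^T\dot y(t)&>-\lambda&&(t\in G_c'),\\
|h_j(y(t))|&<\lambda\dist(t,\partial G_c')&&(t\in H_c).
\end{aligned}
\end{equation}
The intervals $H_c$ give the crossing clauses.

\emph{(d)} For each wall $j$, remove from $[-1,1]$ the interiors of $F_j$ and of that wall's intervals $H_c$. Cover the compact remainder by finitely many rational intervals on which $h_j\circ x\ne0$. With the signs of $h_j\circ x$, these give the sign clauses.

\emph{(e)} Let $B$ be the centered quadratic B-spline. For a small rational $\eta$, choose rational points $p_k$ in the cell of $y(k\eta)$ and within $\eta^3$ of it. Form the Schoenberg approximation \cite{dB}
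\[
\hat y(t)=\sum_kp_kB(t/\eta-k).
\]
It converges to $y$ in $C^1$ on compact subsets of $O$, so it inherits \eqref{eq:strict}. Its second derivative equals $(p_{k+1}-2p_k+p_{k-1})/\eta^2$ on each piece, which is a local average of $\ddot y$ up to $O(\eta)$. Each value $\hat y(t)$ is a convex combination of the $p_k$ with $|k\eta-t|<3\eta/2$. Therefore, for small $\eta$, the function $h_j\circ\hat y$ vanishes on $F_j$, and on each sign clause it is zero or has the prescribed sign.

Now define
\[
y_\tau(t)=\hat y(t)+\sum_c\beta_c(t)\big[\kappa_c\lambda(t-\tau_c)-h_{j(c)}(\hat y(\tau_c))\big]e_c .
\]
The sum and its first two time derivatives are $O(\lambda)$, with a constant fixed in (a) and (b). Since $A$ is continuous and convex-valued, (T2) holds when $\delta'$, $\lambda$ and $\eta$ are taken small in this order. The covering conditions then hold as well.

To check (T1), fix $j$ and $t\in[-1,1]$. Suppose first that $t\in G_c$ for a crossing $c$ of wall $j$. By (a) and (b), only the term $c$ of the sum affects $h_j$. On $G_c'$, the function $\kappa_ch_j\circ y_\tau$ is strictly increasing by \eqref{eq:strict} and vanishes at $\tau_c$. On $G_c\setminus G_c'$, the bracket has the sign of $\kappa_c(t-t_c)$, and $h_j(\hat y(t))$ has that sign or is zero. In both cases we obtain zero or the prescribed sign.

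For any other $t$, each active term is either parallel to wall $j$, or is $O(\lambda)$ on an interval where $y$ stays away from that wall. Hence $h_j(y_\tau(t))$ has the sign of $h_j(\hat y(t))$. Such a $t$ lies in $F_j$ or in a sign clause, so (e) applies. Finally, $x$ crosses none of the walls that bound $\W$, so $y_\tau(t)\in\W$.
\end{proof}

The three steps combine into our main theorem.

\begin{thm}\label{th:abs}
Let Assumption~\ref{as:A} hold, and let the walls cross normally at every point of $\W$. For every $\eps>0$ there is a timed automaton $\T$ with one clock such that $\Lg_0\subseteq\Lg(\T)\subseteq\Lg_\eps$. For effective data, $\T$ can be computed.
\end{thm}

\begin{proof}
After a rational change of the time unit, $L$ is smaller than the distance from $x_0$ to the walls. Fix a small rational $\delta>0$.

\emph{Construction.} The inclusion $\ddot x\in A(x,\dot x)$ is equivalent to
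\begin{equation}\label{eq:supp}
q^T(\dot x(t')-\dot x(t))\le\int_t^{t'}\max_{a\in A(x,\dot x)}q^Ta
\end{equation}
for all rational $q$ and $t<t'$. These conditions are closed in $C^1$, so $\mathcal X$ is compact by the Arzel\`a--Ascoli theorem. By Lemma~\ref{le:temp}, a finite family of $\delta$-templates covers $\mathcal X$.

Extend signals to $t<0$ by the cell of $x_0$. Let $\T$ accept a path $s$ if the family contains templates $P_0,P_1,\dots$, with centers $\hat y_k$, such that
\begin{enumerate}
\item $s(k+\cdot)$ obeys the pattern of $P_k$ for every $k$;
\item $\|\hat y_k(1+\cdot)-\hat y_{k+1}\|_{[-1,0]}\le2\delta$ for every $k$;
\item $|\hat y_0(0)-x_0|+|\dot{\hat y}_0(0)|\le\delta$.
\end{enumerate}
One clock, reset at the integers, suffices. The location stores the current cell, the guessed templates of the at most five windows $[k-2,k+2]$ that contain the current time, and one bit per crossing clause. Clause endpoints are rational clock constants. Being a path is a restriction on the labels of adjacent locations and transitions.

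\emph{First inclusion.} Let an admissible motion $x$ have trace $s\in\Lg_0$. Extend $x$ by $x_0$ to negative times, which is admissible since $0\in A(x_0,0)$. Each $x(k+\cdot)$ belongs to $\mathcal X$. Templates $P_k$ that cover these curves satisfy all three conditions.

\emph{Second inclusion.} Let $s$ be accepted. The templates supply $\delta$-admissible curves $y_k$ that weakly trace $s$ on $I_k$, with $\|y_{k+1}-y_k\|_{[k,k+1]}\le4\delta$. Add to $y_0$ an affine function of size $O(\delta)$ so that it starts at rest at $x_0$. Both before and after this change, $|y_0-x_0|\le L/2+o(1)$ on $[0,1]$ as $\delta\to0$. So $y_0$ stays in the cell of $x_0$ and still traces $s$.

Lemma~\ref{le:glue} now gives a motion $y$ with trace $s$ and $|\dot y|\le\bar v+O(\delta)$. Let $\omega$ be a modulus of continuity of $A$ on $\W\times\{|v|\le\bar v+1\}$. By convexity,
\[
\dist(\ddot y,A(y,\dot y))\le C\delta+\omega(C\delta),
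\]
where $C$ does not depend on $s$ or on the templates. Thus $y$ is $\eps$-admissible if $\delta$ is small enough.

\emph{Computation.} For effective data, $\omega$ and hence a suitable $\delta$ are computable. A template is a finite rational object. Condition (T1) and conditions 2) and 3) above are decidable by Tarski's theorem \cite{Tar}. Condition (T2) consists of strict inequalities between computable functions on compact sets, so it can be confirmed whenever it holds. We can therefore enumerate all $\delta$-templates, and each covers an effectively open set of curves.

For a large rational $R$, the set $\mathcal X$ lies in the set $\mathcal Y$ of curves with $|x(0)|,|\dot x(0)|,|\ddot x|\le R$. The latter is computably compact in $C^1$, since finite nets of splines can be listed. The complement of $\mathcal X$ in $\mathcal Y$ is an enumerable union of effectively open sets. Each is given by a strict violation, at rational times, of $x\in\W$, of the speed limit, or of \eqref{eq:supp}, with $A$ extended by projection onto $\W$. These sets and the templates together cover $\mathcal Y$. A search for a finite subcover therefore terminates \cite{Wei}, and the templates in that subcover cover $\mathcal X$.
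\end{proof}

\subsection{High-Level Plan Generation}
The automaton $\T$ is built once and serves every formula.

\begin{thm}\label{th:plan}
Under the hypotheses of Theorem~\ref{th:abs}, there is an algorithm that takes effective data and an MITL formula $\phi$, and does one of the following.
\begin{itemize}
\item[(i)] It correctly reports that no admissible motion satisfies $\phi$.
\item[(ii)] It returns a program that generates an $\eps$-admissible motion $x_d$ satisfying $\phi$.
\end{itemize}
In case (ii), suppose that the team can always produce every acceleration within $\eps$ of $A(x,v)$, for $x\in\W$ and $|v|\le\bar v+\eps$. Then the closed loop \eqref{eq:dyn}, \eqref{eq:law} satisfies $\phi$. This solves Problem~\ref{pr}.
\end{thm}

\begin{proof}
Apply Theorem~\ref{th:known} to $\T$ and $\phi$. A negative answer gives (i), since $\Lg_0\subseteq\Lg(\T)$. Otherwise, an accepting run yields a signal and its templates. The proof of the second inclusion turns them into $x_d$, one window at a time. Proposition~\ref{pr:track} gives the last claim.
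\end{proof}

\begin{rem}
For the exact model \eqref{eq:A}, answer (i) excludes every controller that respects the limits, including centralized ones that know the model. Answer (ii) requires only that the speed limit be raised by $\eps$ and each $U_i$ be enlarged by a ball of radius $O(\eps)$.
\end{rem}

\begin{rem}\label{re:least}
For the point mass, let $U^*(\phi)$ be the infimum of the bounds $U$ under which $\phi$ can be satisfied. Run the algorithm with $U=\eps,2\eps,\dots$. If it first succeeds at $k\eps$, then $|U^*(\phi)-k\eps|\le\eps$. So, under normal crossing, $U^*(\phi)$ is computable to any accuracy whenever it is finite.
\end{rem}

\subsection{Necessity of Normal Crossing}
When dependent walls meet, inertia ties together the ratios of arbitrarily short intervals between crossings. A timed automaton cannot measure such ratios.

\begin{thm}\label{th:nec}
Suppose that the walls do not cross normally at some interior point of $\W$. Then there are $x_0$, $U$ and $\eps>0$ such that, for the point mass, no timed automaton satisfies \eqref{eq:sand}, whatever its number of clocks.
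\end{thm}

\begin{proof}
Take a minimal dependent family of walls through that point, say $h_1,\dots,h_k$. Each of these functions is a linear combination of the others. Let $F$ be their common zero set, and choose $p\in F\cap\operatorname{int}\W$ such that every wall through $p$ contains $F$. Choose a unit vector $e$ that is orthogonal to $F$ and parallel to no wall through $p$. Let $r$ be so small that the ball of radius $5r$ about $p$ lies in $\W$ and meets no other wall. Set $x_0=p-re$ and $U=2r$.

Assume that for every $\eps>0$ some automaton satisfies \eqref{eq:sand}. Fix $\eps$, and let the constants of the automaton be multiples of $1/q$, with $q\ge3$ an integer. Consider the motion that accelerates at $U'e'$ for time $\sqrt2$, brakes symmetrically, and then rests. Take $U'$ slightly below $U$, and then a generic unit vector $e'$ close to $e$. This motion is admissible, and it crosses the $k$ walls at distinct times in $(1,1+1/q)$. Relabel so that wall $k$ is crossed last.

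Let $0<\delta<\min(\eps,1/q)$. Choose an increasing bijection $\theta$ of $\R_{\ge0}$ with $\theta(t+1/q)=\theta(t)+1/q$ that sends the last crossing time to $1+\delta$ and the other $k-1$ into $(1,1+\delta^2)$. Such a map preserves every comparison of a time difference with a multiple of $1/q$. The automaton therefore accepts the retimed trace, which must be the trace of a motion $x^\eps$ with $|\ddot x^\eps|\le U+\eps$.

We have $h_j(x^\eps(1))=O(\delta^2)$ for $j<k$, and by linear dependence also for $j=k$. Since $h_k(x^\eps(1+\delta))=0$, Taylor's formula gives $\nabla h_k^T\dot x^\eps(1)=O(\delta)$.

Let $\eps\to0$ along a sequence for which the last wall is the same and $x^\eps$ converges in $C^1[0,1]$. The limit satisfies $|\ddot x|\le U$, $x(1)\in F$ and $\nabla h_k^T\dot x(1)=0$. But
\[
\frac U2=e^T(x(1)-x_0)=\int_0^1(1-t)\,e^T\ddot x\,dt
\]
forces $\ddot x=Ue$. Hence $\nabla h_k^Te=0$, a contradiction.
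\end{proof}

\section{A Grid with Diagonals}\label{sec:diag}

Theorem~\ref{th:nec} rules out timed automata. We now give a partition on which no method can succeed. Let $n$ be a positive integer, and consider the point mass in $\W=[-n,n]^2$ with $x_0=(1/2,1/4)$. The walls are the integer grid lines and the two diagonals $x_1=\pm x_2$.

For $\gamma\ge1$, the \emph{$\gamma$-gap problem} takes an MITL formula $\phi$ and a rational $U>0$. The answer must be yes if some motion with $|\ddot x|\le U$ satisfies $\phi$, and no if no motion with $|\ddot x|\le\gamma U$ does. Otherwise either answer is allowed. Without the diagonals, Theorem~\ref{th:plan} solves this problem for every $\gamma>1$.

\begin{thm}\label{th:gap}
There is an absolute constant $C$ such that an algorithm solves the $Cn$-gap problem on this workspace. For each $n\ge1200$, no algorithm solves the $(n/1200)$-gap problem.
\end{thm}

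\begin{proof}
\emph{Upper bound.} Consider a disc of radius $1/100$ centered in $\W$. Some cell lies in the closure of every cell that meets the disc. Indeed, if the center is within $1/10$ of a grid vertex, that vertex is such a cell. Otherwise at most one wall meets the disc, because parallel walls are at least $1$ apart and other walls intersect at grid vertices, at angles of at least $45^\circ$. We then take the cell of the nearest point of that wall, or of the center if there is no such wall.

By \eqref{eq:speed}, the speed is at most $v=\sqrt{6nU}$. Choose a rational $T$ with $1/200\le vT\le1/100$. Let a timed automaton accept the paths $s$ for which there are cells $\pi_k$, with $x_0\in\pi_0$, such that $\pi_k\preceq s(t)$ whenever $|t-kT|\le T$. It accepts all of $\Lg_0$.

Conversely, an accepted path is weakly traced on these windows by constant curves $y_k\in\pi_k$, with $y_0=x_0$. Consecutive constants lie in the closure of one cell, so they are within $\sqrt2$ of each other. Lemma~\ref{le:glue}, with time unit $T$, realizes the path with acceleration at most $\sqrt2C_0/T^2\le CnU$. Theorem~\ref{th:known} now solves the gap problem.

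\emph{Lower bound.} We reduce from the halting problem for deterministic two-counter machines started at zero \cite{Min}. In each step, the state $q\in\{1,\dots,Q\}$ and the two zero tests determine the next state and the increments $\Delta_1,\Delta_2\in\{-1,0,1\}$. A zero counter is never decremented. We construct $\phi$ such that
\begin{itemize}
\item[(A)] if a motion with $|\ddot x|\le1/100$ satisfies $\phi$, then the machine never halts;
\item[(B)] if the machine never halts, then a motion with $|\ddot x|\le12/n$ satisfies $\phi$.
\end{itemize}
Taking $U=12/n$ then proves the claim. Encoding counters by halving time intervals is classical \cite{HKPV}, as is expressing exact delays in MITL for slowly varying propositions \cite{FR}. Here the halving is performed by inertia, with summable errors.

\emph{1) Events.} For a proposition $p$ and a rational $k\ge2$, let
\[
R_k(p)=\square_{(k-2,k)}\neg p\ \wedge\ \square_{(k,k+2)}p .
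\]
Relative to the current time, the event $(p,\tau)$ \emph{occurs with offset} $a\in[0,1]$ if $p$ is false on $(\tau+a-2,\tau+a)$ and true on $(\tau+a,\tau+a+2)$. The offset is unique. Occurrence is expressed by $\lozenge_{[\tau-2,\tau-1]}R_2(p)$, and occurrence with a given rational offset by $R_{\tau+a}(p)$.

Suppose that $(p,\tau)$ and $(p',\tau')$ occur with offsets $a$ and $a'$, where $\tau\le\tau'$. With $k=2+\tau'-\tau$, the formula
\[
\lozenge_{[\tau-2,\tau-1]}\big(R_2(p)\wedge\square_{(k-1,k)}\neg p'\big)
\]
says that $a\le a'$. Replacing its last conjunct by $\square_{(k,k+1)}p'$ says that $a\ge a'$. Thus MITL can compare and copy offsets.

\emph{2) Passes.} A \emph{pass} at time $\tau$, with inputs $(a,b)$ and output $a'$, requires the four propositions
\[
x_1+x_2>0,\qquad x_1>0,\qquad x_1-x_2>0,\qquad x_2<0
\]
to occur at $\tau$ with respective offsets $0<a'<a<b\le1$. It also requires $\lozenge_{[\tau-2,\tau]}(x_1<-1)$ and $\lozenge_{[\tau,\tau+2]}(x_1>1)$. We claim that every pass with $|\ddot x|\le\kappa=1/100$ satisfies
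\begin{equation}\label{eq:half}
\Big|\frac{2a'}{a}-1\Big|\le\frac ab+\frac b{50}.
\end{equation}

Shift time so that $\tau=0$. The last two requirements give $\dot x_1>1/2$ somewhere in $[-2,2]$, so $v=\dot x_1(0)\ge0.48$. By continuity, $x_2(0)=-x_1(0)$, $x_1(a')=0$, $x_2(a)=x_1(a)$ and $x_2(b)=0$. Integrating $\dot x_1$ over $[0,a']$ and $[a',a]$ yields
\[
|x_2(0)-va'|+|x_2(a)-v(a-a')|\le\kappa a^2/2 .
\]
Linear interpolation of $x_2$ on $[0,b]$ yields
\[
|x_2(a)-(1-a/b)\,x_2(0)|\le\kappa a(b-a)/2 .
\]
Together these give $v\,|a-2a'+aa'/b|\le\kappa ab/2$, and \eqref{eq:half} follows.

Conversely, for any $0<a<b\le1$, the uniform motion
\begin{equation}\label{eq:line}
x(t)=\big(t-a',\ a'(1-t/b)\big),\qquad a'=\frac{ab}{2b-a},
\end{equation}
on $[-3,3]$ is a pass with inputs $(a,b)$.

\emph{3) The formula.} One machine step takes a \emph{round} of length $P=56n$. Let $\mu$ be the proposition $x_1>n-1$. A round starts when $R_2(\mu)$ holds, and it has state $q$ if
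\[
\square_{(2,4+q/Q)}\mu\ \wedge\ \square_{(4+q/Q,6)}\neg\mu
\]
holds at its start. It contains thirteen passes, at times $4n,8n,\dots,52n$, that operate on four offsets $b,a_0,a_1,a_2$.

The first pass has inputs $(b,1)$ and output $b^+$. For each $i\in\{0,1,2\}$, four further passes have inputs $(a_i^{(l)},b)$ and outputs $a_i^{(l+1)}$, for $l=0,\dots,3$, where $a_i^{(0)}=a_i$. Counter $i\in\{1,2\}$ is read as zero exactly when $a_i>a_0$.

Let $\Phi$ require these passes, a nonhalting state, and $R_{P+2}(\mu)$. Let it also require that the next round has the state dictated by the machine, and has the offsets
\[
b^+,\qquad a_0^{(3)},\qquad a_1^{(3+\Delta_1)},\qquad a_2^{(3+\Delta_2)} .
\]
By 1), $\Phi$ is an MITL formula. Let $\phi_0$ say that a round starts at time $2n$ in the initial state, with $b=10^{-2}$, $a_0=2\cdot10^{-6}$ and $a_1=a_2=3\cdot10^{-6}$. Put
\[
\phi=\phi_0\wedge\square_{[0,\infty)}\big(R_2(\mu)\rightarrow\Phi\big).
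\]

\emph{4) Proof of (A).} Round $\nu=0,1,\dots$ starts at time $2n+\nu P$. By \eqref{eq:half} and induction, $b^+/b\in[0.485,0.515]$, and every other pass multiplies its first input by at most $0.51$. Each $a_i$ is halved at least twice per round. Hence $b$ and the ratios $a_i/b$ are multiplied by at most $0.6$ per round. In the last twelve passes of round $\nu$, the right side of \eqref{eq:half} is therefore at most $5\cdot10^{-4}\,(0.6)^\nu$.

Each update of $a_i/a_0$ involves at most seven passes, so the relevant errors sum to less than $0.009$ over all rounds. Let $c_i$ be the sum of the increments $\Delta_i$ applied so far. Then, in every round,
\[
\frac{a_i}{a_0}\in\frac32\,2^{-c_i}\cdot[0.99,1.01].
\]
For $c_i\ge0$, this ratio exceeds $1$ exactly when $c_i=0$. By induction, all zero tests are correct and the rounds follow the computation of the machine. No round has a halting state, which proves (A).

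\emph{5) Proof of (B).} Execute each pass by \eqref{eq:line}. The estimates in 4) apply, so the inputs always satisfy $0<a<b\le1$ and the zero tests are correct.

The speed in \eqref{eq:line} is below $2$. Uniform acceleration from rest before a pass, and uniform braking after it, each lasting $n/4$, need at most $8/n$ and stay in $[-n/2,n/2]^2$. Any two rest points in $\W$ can be joined along a segment in time $n$ with acceleration at most $12/n$. These maneuvers fit in the intervals of length $4n$ between passes.

Before each round, move in the same way to rest at $(n-1,1/2)$. Produce the required pulse of $\mu$ by a sufficiently small polynomial bump across the wall $x_1=n-1$. At all other times $\mu$ is false, so $R_2(\mu)$ holds only at the starts of rounds. The motion is piecewise polynomial, so its trace is a signal, and it satisfies $\phi$.
\end{proof}

\begin{rem}
The hard formulas demand ever finer timing as the rounds proceed. Theorem~\ref{th:gap} thus concerns exact MITL semantics and says nothing about tasks with a fixed timing tolerance. On a grid without diagonals, Theorem~\ref{th:plan} handles formulas of this kind too.
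\end{rem}

\section{Conclusion and Future Work}\label{sec:con}

For a team that can carry its object at constant velocity, and for walls that cross normally, a one-clock timed automaton makes MITL planning complete up to any positive margin in the acceleration and speed limits. The geometry of the partition is essential. One dependent interior crossing can exclude every timed automaton, and two diagonals force every algorithm to lose a factor proportional to the side of the grid.

Three questions remain open. The first is how the size of the automaton must grow as $\eps\to0$. The second is whether completeness extends to games against large disturbances, beyond a guaranteed acceleration set. The third is which plans can be executed by continuous feedback with noisy measurements, since Proposition~\ref{pr:track} assumes exact measurements and ideal switching.

\end{document}
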